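# The Worst-Case Hölder Exponent of Robust Bayes Bounds in Topic Models Is $2^{-\Theta(V+D)}$

Claude

*Autonomous unpublished manuscript*

## APPENDIX A: MODULUS OF CONTINUITY OF $\underline\lambda^*$, $\overline\lambda^*$

Consider $V$ words, $D$ documents and $2\le K\le\min\{V,D\}$ topics. Let $\Gamma_K$ be the set of pairs $(B,\Theta)$ of column stochastic $V\times K$ and $K\times D$ matrices, and let $\mathcal M$ be the set of their products. For $P\in\mathcal M$ and a continuous $\lambda:\Gamma_K\to\mathbb R$, put

$$ENMF(P)=\{(B,\Theta)\in\Gamma_K:B\Theta=P\},\qquad \underline\lambda^*(P)=\min_{ENMF(P)}\lambda,\qquad \overline\lambda^*(P)=\max_{ENMF(P)}\lambda .$$

All norms are maximum norms, and $d_H$ is the Hausdorff distance.

**THEOREM 1.** *There is an absolute constant $c$ such that the following holds with $\beta=2^{-cK^4(V+D)}$. For every $P_0\in\mathcal M$, of any rank, there is a constant $C$ such that:*

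*(i) For each $P\in\mathcal M$ there is a sequence $P_j\to P_0$ in $\mathcal M$ with*
$$d_H\big(ENMF(P),ENMF(P_j)\big)\le C\|P-P_0\|^\beta\quad\text{for all }j.$$

*(ii) If $\lambda$ has modulus of continuity $\omega$ and $\underline\lambda^*$ is continuous at $P_0$, then*
$$|\underline\lambda^*(P)-\underline\lambda^*(P_0)|\le\omega\big(C\|P-P_0\|^\beta\big)\quad\text{for all }P\in\mathcal M.$$
*The same statement holds for $\overline\lambda^*$.*

**THEOREM 2.** *For every sufficiently large $K$ there is $C_K$ with the following property. For all $V,D\ge C_K$ there are $P_0\in\mathcal M$ of rank $K$ and a smooth $\lambda$, invariant to relabeling topics, such that:*

*(i) $\underline\lambda^*$ is continuous at $P_0$.*

*(ii) For some $c_0>0$ and all small $t>0$, there is $P_t\in\mathcal M$ with $\|P_t-P_0\|\le t$ and*
$$\underline\lambda^*(P_t)-\underline\lambda^*(P_0)\ge c_0\,t^\gamma,\qquad \gamma=2^{\,C_K-\max\{V,D\}/2}.$$

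Thus, for each fixed large $K$, the worst Hölder exponent over Lipschitz functionals and points of continuity is $2^{-\Theta(V+D)}$.

Lemma 1 in the supplement to Ke, Montiel Olea, and Nesbit (2024), henceforth KMN, asserts that both bounds are continuous, without a rate. Appendix B shows that this assertion is false for every $K\ge3$, so the continuity hypothesis in Theorem 1(ii) cannot be removed. Theorem 1 supplies a rate wherever their conclusion is true, and part (i) needs no hypothesis.

The closest quantitative result is the error bound of Basu and Mohammad-Nezhad (2022, Theorem 2). When $P_0$ has rank $K$, it places $ENMF(P)$ within $C\|P-P_0\|^\alpha$ of $ENMF(P_0)$, with $\alpha$ depending only on $K$. That controls how far $\underline\lambda^*$ can fall. Theorem 2 shows that no exponent depending only on $K$ controls how far it can rise, even at points of continuity.

For polynomial $\lambda$, quantifier elimination directly gives an exponent that depends on the degree of $\lambda$. Theorem 1 gives one exponent for all continuous $\lambda$. By Daniilidis and Pang (2011), $ENMF$ is locally Lipschitz outside a lower-dimensional set, so our results concern the exceptional points.

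We do not determine the optimal dependence on $K$. The functional in Theorem 2 is constructed for the purpose, and only its lower bound is claimed to be continuous. Replacing $\lambda$ by $-\lambda$ gives the corresponding example for $\overline\lambda^*$.

## APPENDIX B: FULL RANK NEED NOT IMPLY CONTINUITY

This section gives a counterexample to Lemma 1 of KMN for their leading functional, the Herfindahl index $\lambda=\sum_k\Theta_{k,1}^2$.

**Claim:** If $3\le K\le\min\{V,D\}$, then $\underline\lambda^*$ is discontinuous at some $P_0\in\mathcal M$ of rank $K$.

PROOF. First take $V=D=K=3$ and

$$P_t=\begin{bmatrix}3/4&0&1/2\\1/4&1/2&1/4-t\\0&1/2&1/4+t\end{bmatrix},\qquad
P_0=\begin{bmatrix}1&1/2&0\\0&1/2&1/2\\0&0&1/2\end{bmatrix}\begin{bmatrix}1/2&0&1/2\\1/2&0&0\\0&1&1/2\end{bmatrix}.$$

Then $P_0$ is invertible and $\underline\lambda^*(P_0)\le1/2$.

Consider any factorization of $P_t$, with $t>0$ small. Document 1 can use only topics that omit word 3, and there are at most two of these. If it uses one, then $\lambda=1$. Otherwise a single topic contains word 3. Document 2 forces that topic to omit word 1. Document 3 forces it to give word 3 more mass than word 2. Document 2 must therefore use a second topic, which omits words 1 and 3. This topic is $(0,1,0)^\top$, and its weight in document 1 is at most $1/4$. Hence $\underline\lambda^*(P_t)\ge5/8$.

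In general, take $P_t\oplus I_{K-3}$, split a row into equal parts, and repeat a column. The identity block requires $K-3$ topics of its own, and merging the split rows leaves $\Theta$ unchanged. The same bounds follow. □

The argument in KMN assumes that a perturbed document stays in the span of the perturbed topics used by its limit. It need not.

## APPENDIX C: PROOF OF THEOREM 1

In this section we represent a set by the normalized coefficients of polynomials that describe its distance function. The approach is in the spirit of Bröcker (1992) on limits of semialgebraic families.

We use quantifier elimination in the following form (Basu, Pollack, and Roy, 2006, Theorem 14.16). A formula with $k$ existentially quantified real variables and polynomials of degree at most $d\ge2$ is equivalent to a quantifier-free formula of degree $d^{O(k)}$. This degree bound does not depend on the number of polynomials or free variables.

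Fix a Boolean formula $\Psi$ in $M$ signs. A tuple $H=(H_1,\dots,H_M)$ of polynomials *describes* a nonempty set $S\subset[-1,1]^n$ if, for all $(z,\rho)\in\mathbb R^{n+1}$,

$$\Psi(\operatorname{sign}H(z,\rho))\iff \operatorname{dist}(z,S)<\rho .$$

Call $H$ *normalized* if every nonzero $H_i$ has coefficient norm one.

**LEMMA C.1.** *If normalized tuples $H,H'$ of degree at most $L$ describe $S,S'$, then $d_H(S,S')\le C\|H-H'\|^{1/L}$, where $C$ depends only on $n,M,L$.*

PROOF. We may assume $\|H-H'\|<1$, so the same components of $H$ and $H'$ are zero. Suppose $z_0\in S$ and $\operatorname{dist}(z_0,S')=4\eta>0$. Consider the points
$$(z,\rho)=(z_0,0)+\eta x,\qquad x\in[-1,1]^n\times[2,3].$$
At each of them the formula holds for $H$ and fails for $H'$. So at each of them some nonzero $H_i$ differs in sign from $H_i'$, and hence $|H_i|\le C\|H-H'\|$ there.

As a polynomial in $x$, each nonzero $H_i$ has coefficient norm at least $c\eta^L$. For at most $M$ polynomials of norm one and degree at most $L$, the quantity $\max_x\min_i|\cdot|$ is positive, and by compactness it is bounded away from zero. Thus $\eta^L\le C\|H-H'\|$. Now exchange $S$ and $S'$. □

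PROOF OF THEOREM 1. Let $S(P)$ be the set of pairs $(B,\Theta)$ with entries in $[0,1]$ and $B\Theta=P$. A point of $S(P')$ within a small distance $\eta$ of $\Gamma_K$ can be moved into $ENMF(P')$ by rescaling topics, at a cost of $O(\eta)$. Therefore

$$d_H(ENMF(P),ENMF(P'))\le C\,d_H(S(P),S(P')).\tag{1}$$

COORDINATES FOR THE SET OF FACTORIZATIONS: We reduce the number of variables, following an idea of Arora, Ge, Kannan, and Moitra (2012) and Moitra (2016). We claim that $B\Theta=P$ if and only if there are index sets $I,J$ of size $K$ and $K\times K$ matrices $X,Y$ such that:

- $\operatorname{rank}P_{IJ}=\operatorname{rank}P$ and $XY=P_{IJ}$;
- each row $v$ of $B$ equals $a_vX$ for some $a_v$ with $a_vP_{IJ}=P_{vJ}$;
- each column $d$ of $\Theta$ equals $Yb_d$ for some $b_d$ with $P_{IJ}b_d=P_{Id}$.

For necessity, let $X$ consist of $K$ spanning rows of $B$, and $Y$ of $K$ spanning columns of $\Theta$. For sufficiency, the rank condition gives $P_{vd}=P_{vJ}P_{IJ}^+P_{Id}=a_vP_{IJ}b_d$, where $+$ denotes the pseudoinverse.

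The conditions $(B,\Theta)\in S(P)$ and $\|(B,\Theta)-z\|<\rho$ now separate across rows and columns. Eliminate each $a_v$ and $b_d$ separately, which gives degree $2^{O(K)}$, and then eliminate $X,Y$. The rank condition involves only minors of order at most $K$. So $\operatorname{dist}(z,S(P))<\rho$ is expressed by a single quantifier-free formula in $(P,z,\rho)$ of degree $L_1=2^{O(K^3)}$.

Regard its polynomials as polynomials in $(z,\rho)$, normalize them, and let $\phi(P)$ be the resulting coefficient vector. By Lemma C.1 and (1),

$$d_H(ENMF(P),ENMF(P'))\le C\|\phi(P)-\phi(P')\|^{1/L_1}.\tag{2}$$

CONVERGENCE OF THE COORDINATES: Put $\mathcal Y_t=\{\phi(P):P\in\mathcal M,\ \|P-P_0\|\le t\}$. The condition $\operatorname{dist}(y,\mathcal Y_t)<\rho$ reads

$$\exists(B,\Theta)\in\Gamma_K:\quad\|B\Theta-P_0\|\le t,\quad\|\phi(B\Theta)-y\|<\rho.$$

Split into cases according to the largest coefficient of each polynomial, and clear denominators. The formula then has degree at most $2L_1+1$ and $K(V+D)$ quantified variables. Eliminating them gives degree $L_2=2^{O(K^4(V+D))}$.

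Each resulting nonzero polynomial has the form $t^k(H_0(y,\rho)+O(t))$ with $H_0\ne0$. Its normalization therefore converges at rate $O(t)$ as $t\downarrow0$. For small $t$, Lemma C.1 gives

$$d_H(\mathcal Y_t,\mathcal Y_{t'})\le Ct^{1/L_2}\qquad(0<t'<t).$$

Enlarging $C$ extends this to all $t$.

CONCLUSION: Given $P\neq P_0$, take $t=\|P-P_0\|$ and let $t'\downarrow0$. We obtain $P_j\to P_0$ with $\|\phi(P)-\phi(P_j)\|\le2Ct^{1/L_2}$. Now (2) proves (i) with exponent $1/(L_1L_2)$. It follows that $|\underline\lambda^*(P)-\underline\lambda^*(P_j)|\le\omega(Ct^\beta)$, and likewise for $\overline\lambda^*$. Letting $j\to\infty$ proves (ii). □

## APPENDIX D: PROOF OF THEOREM 2

In this section we use repeated squaring, the usual source of small Hölder exponents (see Example 1 of Basu and Mohammad-Nezhad, 2022). A factorization of rank $K$ has fewer than $K^2$ free parameters, so it cannot store a long chain of squares. We store the chain in the perturbations of the documents, and let each factorization test one link.

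Throughout, $m\ge6$ is an integer and $C_m$ denotes constants that depend on $m$.

### D.1 *A Family of Linear Inequalities*

Write $\mathbb R^9$ as three blocks of size three. Let $X_j,Y_j,Z_j$ be the vector $(1,j,j^2)$ placed in the first, second and third block, respectively. Put

$$\mathcal W=\{X_0,\dots,X_m,\ Y_0,\dots,Y_{m-1},\ Z_0,\dots,Z_3\}.$$

The nine vectors with $j\le2$ form a basis. Call them *basic*, and let $\bar b$ be their sum. Let $\mathcal S$ be the open simplex whose vertices are $0$ and the basic vectors. Let $\mathcal S_0$ be an open box with closure in $\mathcal S$.

Let $X(u)$ and $Y(u)$ be $(1,u,u^2+\frac14)$ in the first and second block. For $|a|\le\frac12$, the quadratic B-spline identity gives

$$X(j+a)=\tfrac12(a-\tfrac12)^2X_{j-1}+(\tfrac34-a^2)X_j+\tfrac12(a+\tfrac12)^2X_{j+1},\tag{3}$$

and likewise for $Y$. In particular, $X(j+\frac12)=\frac12(X_j+X_{j+1})$.

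We define sets of triples $(\vartheta,\zeta,\pi)\in\mathbb R\times\mathbb R\times\mathbb R^9$. First,

$$\mathcal R_0=(1,2)\times(-1,0)\times\mathcal S_0,\qquad \mathcal U=(0,3)\times(-2,1)\times\mathcal S.$$

Next, $\mathcal R_+$ and $\mathcal R_-$ consist of the triples with $-4<\zeta<-3$ and $\pi\in v+\mathcal S$, where

$$\begin{aligned}
\mathcal R_+:&\quad 3<\vartheta<4,&& v\in\{0,\ Z_3,\ X(m-\tfrac12),\ 2\phi X(u)+Y(u)+\phi^2Z_3\},\\
\mathcal R_-:&\quad -1<\vartheta<0,&& v\in\{0,\ Y(u)+X(u+1),\ X(\tfrac72)-\vartheta Z_3\},
\end{aligned}$$

for some $0<\phi<1$ and $\frac12<u<m-\frac32$. Let $\mathcal R=\mathcal R_0\cup\mathcal R_+\cup\mathcal R_-$. By (3), every such $\pi$ lies in the cone generated by $\mathcal W$.

**LEMMA D.1.** *(a) Let $(\vartheta_0,\zeta_0,\pi_0)\in\mathcal U$ and $\tau>0$. Let $(\delta,\delta_0,\nu)\in\mathbb R^{\mathcal W}\times\mathbb R\times\mathbb R^9$ be nonzero. There are $\sigma\in\mathbb R^9$ and $(\vartheta,\zeta,\pi)\in\mathcal R_+\cup\mathcal R_-$ with $\vartheta>-\tau$ such that*

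$$\sigma\cdot w+(\vartheta-\vartheta_0)\delta_w>0\quad(w\in\mathcal W),\qquad \sigma\cdot\pi+\nu\cdot(\pi-\pi_0)<(\vartheta-\vartheta_0)\delta_0.\tag{4}$$

*(b) For a suitable $C_m$, all small $\tau>0$, and $t=C_m(2\tau)^{2^{m-5}}$, there is $\delta\in[-1,1]^{\mathcal W}$ with the following property. Suppose that $(\vartheta,\zeta,\pi)\in\mathcal R$, that $\vartheta\ge-\tau$, that $\psi$ has the sign of $\vartheta-\frac32$, and that*

$$\sigma\cdot(w-t\bar b)+t\psi\delta_w\ge0\quad(w\in\mathcal W).\tag{5}$$

*Then $\sigma\cdot\pi\ge0$, and the inequality is strict on $\mathcal R_+\cup\mathcal R_-$.*

PROOF. PART (a): Suppose that (4) has no solution. Some linear functional equals one on all of $\mathcal W$, so the first inequalities in (4) are strictly feasible. By linear programming duality, for each permitted triple there is $\mu\ge0$ with

$$\sum_w\mu_ww=\pi,\qquad(\vartheta-\vartheta_0)(\mu\cdot\delta+\delta_0)\le\nu\cdot(\pi-\pi_0).\tag{6}$$

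These $\mu$ are bounded, so the same holds for limits of permitted triples. If each block of $\pi$ is a nonnegative combination of two consecutive vectors of $\mathcal W$, then $\mu$ is unique. This is because $(i-j)(i-j-1)>0$ for all integers $i\ne j,j+1$.

Apply (6) at the vertices of $\mathcal S$, where both signs of $\vartheta-\vartheta_0$ are available. It gives $\nu\cdot(\pi-\pi_0)\ge0$ at every vertex. As $\pi_0$ is interior, $\nu=0$. The same inequalities then give $\delta_0=0$ and $\delta_w=0$ for basic $w$.

Put $x_j=\frac12(\delta_{X_j}+\delta_{X_{j+1}})$, define $y_j$ likewise, and let $a=-\delta_{Z_3}$. The other choices of $v$ give $a\ge0$, $x_{m-1}\le0$, $x_3\ge\frac12\min\{\tau,1\}\,a$, and

$$x_{j+1}\ge-y_j\ge2\phi x_j-\phi^2a\qquad(0\le j\le m-2,\ 0\le\phi\le1).$$

If $x_{j+1}\le0$, then $\phi=0$ gives $x_{j+1}=y_j=0$, and $\phi\downarrow0$ gives $x_j\le0$. By backward induction, all $x_j$ and $y_j$ vanish, and so does $a$. Hence $\delta=0$, a contradiction.

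PART (b): Set $\xi_0=\dots=\xi_3=0$, $\xi_4=2\tau$, and $\xi_{j+1}=\xi_j^2$ for $j\ge4$. Thus $t=C_m\xi_{m-1}$. Let

$$\delta_{X_j}=\xi_j,\qquad\delta_{Y_j}=-\xi_{j+1},\qquad\delta_{Z_0}=\delta_{Z_1}=\delta_{Z_2}=0,\qquad\delta_{Z_3}=-1.$$

Put $g=\sigma\cdot\bar b$. For basic $w$, (5) says $\sigma\cdot w\ge tg$. Summing gives $g\ge0$ when $t<1/9$. So the basic values lie in $[tg,g]$, which proves the assertion on $\mathcal R_0$. It also gives $|\sigma\cdot w|\le C_mg$ on $\mathcal W$, and this fixes $C_m$.

On $\mathcal R_+$, inequality (5) at $Z_3$ gives $g\ge t\psi/C_m=\psi\xi_{m-1}>0$. On $\mathcal R_-$, inequality (5) at $X_4$ gives $g>0$. In both cases $\sigma$ is positive on $\mathcal S$, and it suffices to show $\sigma\cdot v\ge0$.

Expand $v=\sum\mu_ww$ using (3). Then
$$\sigma\cdot v\ge t\sum_w\mu_w(g-\psi\delta_w).$$
For $v=X(m-\frac12)$, this is nonnegative because $g\ge\psi\xi_{m-1}$. In every other case $\psi\,\mu\cdot\delta\le0$, because

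$$\delta_{Z_3}<0,\qquad 2\phi\xi_j-\xi_{j+1}-\phi^2\le0,\qquad\delta_{Y_j}+\delta_{X_{j+1}}=0,\qquad\tfrac12(\xi_3+\xi_4)+\vartheta\ge0.\qquad\square$$

### D.2 *Encoding $\mathcal R$ in a Matrix of Fixed Size*

Shitov (2016) encodes polynomial systems in nonnegative factorizations. We need an encoding that survives perturbations, so we use strict inequalities together with the path representation of polynomials in Valiant (1979).

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Given subspaces $N_1,\dots,N_n$, let $\mathcal G$ be the set of matrices $G$ with columns $g_k\in e_k+N_k$. Given a finite set $\mathcal I$ of pairs $(k,x)$ with $x\in\mathbb R^n$, call $G\in\mathcal G$ *admissible* if $\|G\|\le1$ and $(G^{-1}x)_k>0$ for all $(k,x)\in\mathcal I$.

**LEMMA D.2.** *There are $n$ and $N_1,\dots,N_n$, independent of $m$, with the following properties for all small $\kappa>0$.*

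*(a) In a fixed ordering of the indices, every $G\in\mathcal G$ is triangular with unit diagonal. Moreover $N_1=\mathbb Rf_0$ and $N_2=\operatorname{span}(f_1,\dots,f_9)$, where $e_1,e_2,f_0,\dots,f_9$ are independent. With $F=[f_1\cdots f_9]$, each $G$ determines a triple $(\vartheta,\zeta,\pi)$ through*

$$g_1=e_1+\kappa\vartheta f_0,\qquad g_2=e_2+\kappa F\pi,\qquad e_2^\top G^{-1}=e_2^\top-\kappa\zeta e_3^\top .$$

*(b) There is a set $\mathcal I$ of at most $2n$ pairs, none with $k=2$, such that the triple of every admissible $G$ lies in $\mathcal R$. Every point of $\mathcal R$ is the triple of an admissible $G$ with $\|G-I\|\le C_m\kappa$.*

PROOF. The set $\mathcal R$ is the projection of a union of eight bounded sets $\{\Phi_{ij}>0\text{ for all }j\}$. The polynomials have degree at most three, and $m$ enters only their coefficients. Remove the union by adding variables $\alpha_i,\mu_i$ with

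$$-C_m<\alpha_i<\Phi_{ij},\qquad0<\mu_i<1,\qquad\sum_i\mu_i\alpha_i>0.$$

Rescale all variables by $\kappa$. Then $\kappa\mathcal R$ is the projection of the solution set of a fixed number of strict cubic inequalities $\Phi(z)>0$, in a fixed number of variables. All solutions satisfy $\|z\|\le C_m\kappa$.

Let $G-I$ be the weighted adjacency matrix of the following acyclic graph.

- Each variable has a *home* node. The homes of $\kappa\vartheta$, of all the $\kappa\pi_i$, and of $\kappa\zeta$ are nodes 1, 2 and 3. Every other variable has its own home. There is an arc $2\to3$ of weight $\kappa\zeta$, and an additional sink $T$.
- Each inequality $\Phi$ has a source node, with an arc of weight $\eta$ to $T$. For every monomial of degree one to three, a separate path leaves this source, with one new node $c$ per factor. The arc entering $c$ has a new weight $y_c$.
- If $c$ represents a factor $z_i$, a further source $\ell_c$ has arcs to $c$, to the home of $z_i$, and to $T$. Their weights are $y_c$, $z_i$ and $\eta$.

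Each weight occurs in only one column. This defines the subspaces $N_k$ and gives (a).

Entries of $G^{-1}$ are signed sums over paths. Row $\ell_c$ therefore contains $-y_c$, $-z_i$ and $-\eta$. The row of the source of $\Phi$ contains $1$, $-\eta$, and, up to sign, the product of the $y_c$ along each monomial path.

Let $\widetilde\Phi(y)$ be $\Phi$ with every factor replaced by its copy $y_c$. Let $\Lambda$ bound the Lipschitz constants of these polynomials on the unit cube. The inequalities

$$\eta\pm(y_c-z_i)>0,\qquad\widetilde\Phi(y)>\Lambda\eta$$

all have the form $(G^{-1}x)_k>0$, and they imply $\Phi(z)>0$. Conversely, given a solution $z$, take $y_c=z_i$ and $\eta>0$ small. □

### D.3 *Construction of $P_0$ and $\lambda$*

We use the nested cone description of factorizations (Vavasis, 2009). A *word* is a linear functional on $\mathbb R^K$, and a *document* is a vector. Their pairings, with columns normalized, form a matrix $P$. If $P$ has rank $K$, its factorizations correspond to bases of *topics*, up to positive scaling, such that all words are nonnegative on the topics and all documents lie in their cone.

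Let $K=2n+3$, with basis $o,p,h,a_1,\dots,a_n,e_1,\dots,e_n$. Stars denote the dual basis. The *reference topics* are $o$, the pair $p,p+h$, and the pairs $a_k\pm e_k$. Put

$$\bar u=o^*+p^*+\sum_ka_k^*,\qquad\bar w=o+p+\sum_ka_k,$$
$$L_1=\operatorname{span}(e_1,f_0-h),\qquad L_2=\mathbb Re_2+N_2,\qquad L_k=\mathbb Re_k+N_k+\mathbb Rh\quad(k\ge3).$$

Complete $e_1,e_2,f_1,\dots,f_9$ to a basis of $\operatorname{span}(e_1,\dots,e_n)$ by vectors $z_i$, with $z_1=f_0$. We choose small constants $\epsilon_0$, $\kappa$ and $\epsilon$, in that order.

The words are:

- **W1.** $o^*$, $p^*$ and all $a_k^*$.
- **W2.** For each $k$, the words $\bar u-a_k^*+\epsilon\ell$. Here $\ell$ runs over a basis of the functionals in $\operatorname{span}(h^*,e_1^*,\dots,e_n^*)$ that vanish on $L_k$.
- **W3.** All $\bar u\pm e_k^*$.
- **W4.** All $\bar u-p^*+\epsilon e_k^*$, together with $\bar u-p^*+h^*$ and $\bar u-p^*$.
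- **W5.** The rows of $I+\epsilon_0\mathbf 1\mathbf 1^\top$, in the coordinates of the reference topics.

The documents are:

- **D1.** $o$, $p+h/2$ and all $a_k$.
- **D2.** $\bar w+h/2+e_k-\epsilon x$ for $(k,x)\in\mathcal I$.
- **D3.** $\bar w+h/2\pm(e_2-\epsilon e_3)$.
- **D4.** $\bar w+\epsilon Fw$ for $w\in\mathcal W$, and $\bar w+\epsilon e_2$.
- **D5.** All $\bar w+\epsilon(\kappa h\pm z_i)$.
- **D6.** $\bar w+h$ and $\bar w+h-\epsilon e_1$.
- **D7.** The columns of the matrix in W5.

Let $P_0$ be the resulting matrix. It has rank $K$, with $O(K^2)$ rows and $2m+O(K)$ columns.

FORM OF THE FACTORIZATIONS: W5 and D7 localize the topics, as in Krone and Kubjas (2021, Corollary 4.7). Their pairing matrix tends to $I$ as $\epsilon_0\to0$, and the only stochastic factorizations of $I$ are given by permutations. By compactness, a small $\epsilon_0$ forces every system of topics, after relabeling and scaling, to be as close as we wish to the reference topics. Scale each topic so that its own word in W1 equals one on it.

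All words in W1 except $a_k^*$ vanish on the document $a_k$. So $a_k$ uses only the two topics near $a_k\pm e_k$, and it must use both. Every word vanishing on $a_k$ then vanishes on both topics. The same reasoning applies to the other documents in D1. Hence the topics are

$$o,\qquad p+\alpha h,\qquad q=p+(1+s)h,\qquad a_k\pm\Delta_k^\pm d_k,\tag{7}$$

where $d_k\in L_k$ and $e_k^*(d_k)=1$. Deleting the $h$-components of the $d_k$ gives the columns of some $G\in\mathcal G$, and thus a triple $(\vartheta,\zeta,\pi)$.

Let $r$ be the functional with $r(h)=1$ that vanishes on every topic except $q$. The weight of $q$ in a document $w$ is $r(w)/r(q)$. Put $\sigma_i=r(f_i)$ for $1\le i\le9$, and $\varrho=r(\bar w)=r(o)-\alpha$. Here $r(o)=0$, but we keep this term for Section D.5. Since $r(d_1)=r(d_2)=0$,

$$r(e_1)=\kappa\vartheta(1-r(f_0)),\qquad r(e_2)=-\kappa\,\sigma\cdot\pi.\tag{8}$$

Nonnegativity gives the following inequalities:

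$$\begin{aligned}
&\text{W3, W4:}&&\Delta_k^\pm\le1,\qquad\alpha\ge0;\\
&\text{D2:}&&1-\epsilon(G^{-1}x)_k\le\Delta_k^+;\\
&\text{D3:}&&1+\epsilon\kappa\zeta\le\Delta_2^\pm;\\
&\text{D4:}&&\varrho+\epsilon\,\sigma\cdot w\ge0,\qquad\epsilon\kappa\,\sigma\cdot\pi\le\varrho;\\
&\text{D5:}&&\varrho+\epsilon(\kappa\pm r(z_i))\ge0;\\
&\text{D6:}&&r(o)\le s,\qquad r(o)-\epsilon\,r(e_1)\le s.
\end{aligned}\tag{9}$$

For D2 and D3, compute modulo $\operatorname{span}(o,p,h)$. For D6, use that the weight of $q$ is at most $p^*(w)=1$.

Conversely, take topics of the form (7) in a small neighborhood of the reference topics, chosen independently of $\kappa$ and $\epsilon$. Only the inequalities in (9) can then fail. Indeed, at the reference topics and with $\epsilon=0$, each word in W3 and each document in D2–D6 has exactly one zero, the one recorded in (9). Every other entry is positive, equals $\alpha$, or vanishes identically under (7).

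STANDARD TOPICS: Take an admissible $G$ with $\|G-I\|\le C_m\kappa$, and numbers $s\in[0,\kappa]$, $r(z_i)\in[-\kappa,\kappa]$ and $\Delta_k\in[1-\kappa,1]$. Let $r$ vanish on $o,p,a_k,e_2,f_1,\dots,f_9$, set $r(h)=1$, and define $r(e_1)$ by (8). Then $d_k=g_k-r(g_k)h$ belongs to $L_k$.

With $\alpha=0$ and $\Delta_k^\pm=\Delta_k$, we call the resulting topics (7) *standard*. Choose $\kappa$ so small that all standard topics lie in the neighborhood above. The choice

$$(\vartheta,\zeta,\pi)\in\mathcal R_0,\q\vartheta=\tfrac32,\qquad r(z_i)=0,\qquad\Delta_k=1\tag{10}$$

satisfies (9) for every $s\in[0,\kappa]$. In particular, $P_0\in\mathcal M$.

THE FUNCTIONAL: The rows W5 of $B$ determine the topics up to scale. Thus $(\vartheta,\zeta,\pi,s)$ extends, by rational formulas, to a smooth function of $B$ near $ENMF(P_0)$ that is invariant to relabeling.

Let $\chi\ge0$ be smooth, supported in $\mathcal U\times(-\kappa,\kappa)$, and equal to one on $\overline{\mathcal R}_0\times[-\kappa/2,\kappa/2]$. Define

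$$\lambda=s\,\chi(\vartheta,\zeta,\pi,s)$$

near $ENMF(P_0)$, and extend it with a symmetric smooth cutoff. By D6, $s\ge0$ on $ENMF(P_0)$. Together with (10), this gives $\underline\lambda^*(P_0)=0$.

### D.4 *Continuity at $P_0$*

**Claim:** If $P_j\to P_0$ in $\mathcal M$, then $\underline\lambda^*(P_j)\to0$.

PROOF. Compactness gives $\liminf_j\underline\lambda^*(P_j)\ge0$. It suffices to find, along a subsequence of any given sequence, factorizations of $P_j$ on which $\lambda\to0$.

Choose factorizations that converge to a factorization of $P_0$. If $\lambda$ vanishes at the limit, we are done. Otherwise the limit has $0<s<\kappa$ and a triple $(\vartheta_0,\zeta_0,\pi_0)\in\mathcal U$. Since $\pi_0\in\mathcal S$, the inequalities for D4 force $\alpha=0$ and $r(f_1)=\dots=r(f_9)=0$. Those for D5 give $|r(z_i)|\le\kappa$, and those for D3 give $\Delta_2^\pm>1-2\epsilon\kappa$.

Choose coordinates in which every factorization of the sequence has the limiting topics (7). Call their cone the *old cone*. Then $P_j$ is given by perturbed words that are nonnegative on the old cone, and perturbed documents that lie in it. These converge to W1–W5 and D1–D7. We will keep $q$ and replace the other topics.

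CONSTRUCTION OF THE CENTERS: Project the perturbed documents D1 along $q$ onto $\ker r$. After positive scaling, we obtain vectors $o^j\to o$, $p^j\to p$ and $a_k^j\to a_k$, all in the old cone.

For each $k$, the words W1 together with the words W2 of index $k$ are independent, and their common kernel is $L_k$. The common kernel $L_k^j$ of their perturbations therefore converges to $L_k$. For $1\le i\le9$, choose $f_i^j\in L_2^j$ with $f_i^j\to f_i$, and put $\nu_i^j=r(f_i^j)$.

CONSTRUCTION OF THE FACET OPPOSITE TO $q$: From each pair in D5, select a document with the smaller limiting value of $r$. For large $j$, these selected perturbed documents, together with

$$q,\quad o^j,\quad p^j,\quad a_1^j,\dots,a_n^j,\quad f_1^j,\dots,f_9^j,\quad d_2,\quad e_1,$$

form a basis of $\mathbb R^K$. Let $\varphi^j$ be the functional that equals $\kappa(1-r(f_0))$ on $e_1$ and zero on the rest of this basis.

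Denote the values of $\varphi^j$ on the perturbations of $\bar w+\epsilon Fw$ and $\bar w+\epsilon e_2$ by $\epsilon\delta_w^j$ and $\epsilon\kappa\delta_0^j$. Then
$$\rho_j=\|(\delta^j,\delta_0^j,\nu^j)\|\to0.$$

Suppose first that $\rho_j>0$ along a subsequence. We may assume that $(\delta^j,\delta_0^j,\nu^j)/\rho_j$ converges to some $(\delta,\delta_0,\nu)\ne0$. Apply Lemma D.1(a) with $\tau=s$. From now on, $\sigma$ and $(\vartheta,\zeta,\pi)$ denote its solution.

Define a functional $\psi^j$ by

$$\psi^j(f_i^j)=\sigma_i,\qquad\psi^j(d_2)=-\kappa(\sigma+\nu^j/\rho_j)\cdot(\pi-\pi_0),$$

and by zero on the rest of the basis. Put

$$r^j=r+(\vartheta-\vartheta_0)\varphi^j+\rho_j\psi^j,\qquad d_2^j=d_2+\kappa\sum_i(\pi-\pi_0)_if_i^j.$$

Then $r^j(d_2^j)=0$ exactly. Since $d_2=e_2+\kappa F\pi_0$, the values of $r^j-r$ on the perturbed documents D4 are

$$\epsilon\rho_j\big[\sigma\cdot w+(\vartheta-\vartheta_0)\delta_w+o(1)\big]$$

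and

$$\epsilon\kappa\rho_j\big[(\vartheta-\vartheta_0)\delta_0-\sigma\cdot\pi-\nu\cdot(\pi-\pi_0)+o(1)\big].$$

By (4), these are eventually positive. As $r\ge0$ on the old cone, $r^j\ge0$ on the perturbed documents D4.

If instead $\rho_j=0$ eventually, take any triple in $\mathcal R_+$ and set $\psi^j=0$. Again $r^j(d_2^j)=0$, and now $r^j=r\ge0$ on those documents. In both cases $r^j=r\ge0$ on the selected documents from D5.

CONSTRUCTION OF THE REMAINING TOPICS: Lemma D.2 supplies an admissible $G$ with triple $(\vartheta,\zeta,\pi)$. Form the standard topics for $G$, retaining $s$ and the numbers $r(z_i)$. Take $\Delta_2=1-2\epsilon\kappa$. For $k\ne2$, take $\Delta_k<1$ so close to one that the inequalities for D2 are strict.

The inequalities for W3 are then strict. Those for D3 are strict because $\zeta<-3$. Those for D6 are strict because $s>0$ and $\vartheta>-s$.

Write $d_k^\infty$ for the directions of these standard topics. Their functional is $r^\infty=\lim r^j$, and $d_2^j\to d_2^\infty$. For $k\ne2$, the functional $r^\infty$ is nonzero on $L_k$, which contains $h$ or $f_0-h$. We can therefore choose $d_k^j\in L_k^j\cap\ker r^j$ with $d_k^j\to d_k^\infty$. The new topics are

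$$q,\qquad o^j,\qquad p^j,\qquad a_k^j\pm\Delta_kd_k^j.\tag{11}$$

For large $j$ they form a basis. The functional $r^j$ vanishes on all of them except $q$, and $r^j(q)=r(q)>0$.

NONNEGATIVITY OF THE WORDS: The first three topics in (11) lie in the old cone. On pair $k$, every word has a positive limit, except possibly those defining $L_k^j$.

For $k\ne2$, those words take the same value on both topics as on $a_k^j$, which lies in the old cone. For $k=2$, they take the same values as on $a_2^j\pm\Delta_2d_2$. These two vectors differ from $a_2^j$ only in their weights on the old pair 2. Those weights have positive limits, because $\Delta_2<\Delta_2^\pm$. So these vectors also lie in the old cone.

NONNEGATIVITY OF THE WEIGHTS: The perturbed documents D1 lie in the cone of (11) by construction. For the other documents, every weight has a positive limit, except possibly the weight of $q$ in D4 and in the selected documents from D5. These weights are nonnegative because $r^j\ge0$ there.

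CONCLUSION: The topics (11) give factorizations of $P_j$. Their limit has its triple in $\mathcal R_+\cup\mathcal R_-$, which is disjoint from $\mathcal U$. Hence $\lambda\to0$ along them. □

### D.5 *A Slowly Converging Family*

Take $\tau,t,\delta$ from Lemma D.1(b). Put $s_0=\epsilon\kappa\tau/6$ and $q_0=p+(1+s_0)h$. For small $\tau$ we have $t\le s_0\le\kappa/2$. Define $P_t$ by four changes:

1. Add $t\big((1+s_0)p^*-h^*\big)$ to the word $\bar u-p^*$.
2. Add $tq_0$ to the document $o$.
3. Add $te_k$ to the document in D2 indexed by $(k,x)$.
4. Replace each document $\bar w+\epsilon Fw$ by
$$\bar w+\epsilon F(w-t\bar b)+\epsilon t\delta_w\big(e_1+\tfrac32\kappa(f_0-h)\big).$$

Then $\|P_t-P_0\|=O(t)$.

**Claim:** For small $\tau$, $P_t\in\mathcal M$ and $\underline\lambda^*(P_t)=s_0$.

PROOF. Consider the standard topics (10) with $s=s_0$. The changed word is nonnegative on them, and $o+tq_0$ lies in their cone. The inequalities for D2 were strict, and $r$ vanishes on the changed documents D4. Hence $P_t\in\mathcal M$.

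Now take any factorization of $P_t$. The argument for (7) still applies, except that the topic $o$ is replaced by a vector $o'$ satisfying

$$o+tq_0=o'+b_1(p+\alpha h)+b_2q,\qquad b_1,b_2\ge0.$$

In particular $o'\in\operatorname{span}(o,p,h)$, so (8) and the calculations behind (9) remain valid.

The changed word forces $s\le s_0$. The inequality $p^*(o')\ge0$ forces $b_2\le t$. Since $r(o)=b_2r(q)-t\,r(q_0)$,

$$-2t\le r(o)\le t(s-s_0),\qquad\varrho\le t(s-s_0)\le0.\tag{12}$$

The changed documents D2 give $(G^{-1}x)_k\ge t/\epsilon>0$. So $G$ is admissible, and its triple lies in $\mathcal R$.

D5 gives $|r(f_0)|\le\kappa\le\frac12$. D6 and (12) give $-\epsilon\,r(e_1)\le3s_0$. By (8), it follows that $\vartheta\ge-\tau$.

Put $\psi=\kappa(\vartheta-\frac32)(1-r(f_0))$. The documents D4 now give

$$\sigma\cdot(w-t\bar b)+t\psi\delta_w\ge-\varrho/\epsilon\ge0,\qquad\epsilon\kappa\,\sigma\cdot\pi\le\varrho\le0.$$

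By Lemma D.1(b), the triple lies in $\mathcal R_0$ and $\varrho=0$. Then (12) gives $s=s_0$. Thus $\lambda=s_0$ at every factorization of $P_t$. □

Since $t=C_m(2\tau)^{2^{m-5}}$, the value $\underline\lambda^*(P_t)$ is a positive multiple of $t^{2^{5-m}}$.

### D.6 *Other Dimensions*

Adding isolated nodes in Lemma D.2 gives every larger odd $K$. For even $K$, add one more basis vector. Treat it like $o$ throughout, but leave its document unchanged in Section D.5.

Copies of the word $\bar u$ and of the document $\bar w+h/2$ add only strict inequalities. So the construction fits all sufficiently large $V,D$, with $m\ge D/2-C_K$.

If $V>D$, construct a $D\times V$ example and transpose it. Let $R_t$ be the diagonal matrix of row sums of $P_t$, and put $\widetilde P_t=P_t^\top R_t^{-1}$. Near $\widetilde P_0$, the factorizations of a stochastic matrix $\widetilde P$ correspond smoothly and bijectively, by transposition and rescaling, to those of the column normalization of $R_0\widetilde P^\top$.

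Transport $\lambda$ by this correspondence. Continuity follows from Section D.4. At $\widetilde P_t$, the left factors are those of $P_t$ multiplied by $R_0R_t^{-1}=I+O(t)$ and renormalized. The lower bound there is therefore $s_0+O(t)$, and $t=o(s_0)$.

Rescaling $t$ by a constant and enlarging $C_K$ completes the proof of Theorem 2. □

## APPENDIX E: ESTIMATING THE BOUNDS

This section translates the two theorems into statistical rates. Suppose each document contains $N$ independent words. Define the local minimax risk

$$\mathfrak R_N=\inf_{\widehat\lambda}\ \sup_{P\in\mathcal M,\ \|P-P_0\|\le N^{-1/2}}\mathbb E_P\big|\widehat\lambda-\underline\lambda^*(P)\big|.$$

**Claim:** Let $\lambda$ be Lipschitz and let $\underline\lambda^*$ be continuous at $P_0$. Then $\mathfrak R_N=O(N^{-\beta/2})$, and every posterior on $\mathcal M$ satisfies

$$\big|\mathbb E[\underline\lambda^*(P)\mid\text{data}]-\underline\lambda^*(P_0)\big|\le C\big(\mathbb E[\|P-P_0\|\mid\text{data}]\big)^\beta .$$

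In the example of Theorem 2, $\mathfrak R_N\ge cN^{-\gamma}$ for large $N$.

PROOF. Both upper bounds follow from Theorem 1(ii) and Jensen's inequality. For the first, evaluate $\underline\lambda^*$ at a point of $\mathcal M$ nearest to the matrix of word frequencies.

For the lower bound, take $t=1/(NVD)$. The laws of the corpus under $P_0$ and $P_t$ are within $NVDt/2=1/2$ in total variation, while the targets differ by at least $c_0t^\gamma$. The two risks of any estimator therefore sum to at least $c_0t^\gamma/2$. □

By Theorem 2 of KMN, the posterior expectation above is the lower end of the robust range of posterior means.
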